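\documentclass[12pt]{elsarticle}
\usepackage{amssymb,amsthm,amsmath,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\TV}{\operatorname{TV}}

\begin{document}

\begin{frontmatter}

\title{\large HODGES--LEHMANN DEFICIENCY OF CLASSICAL AND INTEGRATED GOODNESS-OF-FIT TESTS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
At a fixed level, the usual two-sided tests of a simple hypothesis have the same exponential rate of the type II error. We find the second term of the logarithm of this error for the Kolmogorov, Cram\'er--von Mises, Watson and integrated tests, and for tests with a bounded characteristic kernel. The alternative is any fixed law equivalent to the null law, from which the null law has finite Kullback--Leibler divergence. Under skew-normal alternatives this term has order $\sqrt n\ln n$ for the Kolmogorov test and $n^{3/4}$ for its integrated version, which reverses their local Bahadur ordering. For smooth log-likelihood ratios with positive derivative we also find the third term for the Kolmogorov test. Finally, this test is the asymptotically unique second-order minimax test against log-likelihood ratios of total variation at most one.
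\end{abstract}

\begin{keyword}
Integrated empirical process \sep Hodges--Lehmann deficiency \sep skew alternative \sep large deviations

\MSC 62G10 \sep 62G20 \sep 60F10
\end{keyword}

\end{frontmatter}

\section{Introduction}

A completely specified continuous law can be tested by many distribution-free statistics, and one needs a way to choose among them. To the tests of Kolmogorov, Cram\'er--von Mises and Watson, Henze and Nikitin \cite{HN00,HN02} added their analogs built from the {\it integrated} empirical process. Repeated integration was considered by Lachal \cite{La}.

Durio and Nikitin \cite{DN} compared classical and integrated tests under the generalized skew alternatives
\begin{equation}\label{skew}
h(x,\theta)=2f(x)G(\theta x),\qquad \theta>0,
\end{equation}
where $f$ is the symmetric null density and $G$ is a symmetric distribution function. When both are standard normal, this is the skew-normal law of Azzalini \cite{Az}. They found that integration raises the local Bahadur efficiency in most cases. For the Kolmogorov test and the skew-normal law it grows from 0.637 to 0.955.

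Bahadur's approach keeps the power fixed and sends the level to zero. One may instead fix the level $\alpha$ and ask how fast the type II error $\beta_n$ decreases. This is the approach of Hodges and Lehmann \cite{HL56}. It was set aside in \cite{DN} because it does not separate two-sided tests. Indeed, let $P$ be the null law, $H$ the alternative, $\ell=\ln (dH/dP)$ and $K=-\int\ell\,dP$. Then the usual consistent tests satisfy $\ln\beta_n\sim-nK$, just as the Neyman--Pearson test does. See \cite[Ch.~2]{Ni}, \cite{KK} and, for kernel tests, \cite{Zhu}. The whole difference between the tests is therefore contained in
$$
\Delta_n=\ln\beta_n+nK .
$$
After division by $K$, it measures the additional observations that a test needs, that is, its {\it deficiency} in the sense of \cite{HL70}.

For the Neyman--Pearson test, $\Delta_n=z_\alpha\sqrt{nV}+o(\sqrt n)$, where $z_\alpha$ is the upper normal quantile and $V={\rm Var}_P\,\ell<\infty$ \cite{St}. On a {\it finite} sample space, Harsha, Ravi and Koch \cite{HRK} found the coefficient of $\sqrt n$ for divergence tests, and Watanabe \cite{Wa} studied second-order optimal tests. These are the closest results known to us. We know of no determination of $\Delta_n$ for the Kolmogorov or Cram\'er--von Mises test. As we shall see, even its order depends on the test and on the alternative.

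In this paper we determine $\Delta_n$ for the class of tests of a simple hypothesis described in Section 2, and for every alternative $H$ equivalent to $P$ with $0<K<\infty$. Section 3 shows that $\Delta_n$ is governed by the approximation of $\ell$ in the seminorm dual to the test statistic. In Section 4 we evaluate it for skew alternatives satisfying a tail condition, which holds for the skew-normal, skew-logistic and skew Student laws. The results are collected in Table 1. For these alternatives each of the three classical tests is eventually more powerful than each integrated one. Section 5 gives the third term for the Kolmogorov test when $\ell$ is smooth with positive derivative. Section 6 describes the second terms that arbitrary tests can attain on countable families of alternatives with $V<\infty$, and derives a minimax characterization of each test of our class.

\section{Tests and their dual seminorms}

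Let $P_n$ be the empirical measure of a sample $X_1,\dots,X_n$ from a measurable space. We write $Q\psi=\int\psi\,dQ$, $K(Q,R)=Q\ln(dQ/dR)$ and $\nu_n=\sqrt n(P_n-P)$. Throughout, an {\it alternative} is a law $H$ with density $e^\ell$ with respect to $P$, such that $0<K=K(P,H)=-P\ell<\infty$. For a test with critical function $\pi_n$ we have
\begin{equation}\label{basic}
e^{\Delta_n}=\EE_P\big[(1-\pi_n)\exp(\sqrt n\,\nu_n\ell)\big].
\end{equation}

Let $\cF_0=-\cF_0$ be a countable class of measurable functions with $P\phi=0$. Put
$$
\|\nu\|=\sup_{\phi\in\cF_0}\nu\phi,\qquad T_n=\|\nu_n\|.
$$
The test accepts when $T_n\le c_n$, where $c_n\to c\in(0,\infty)$. We impose two conditions.

\smallskip
\noindent{\it Condition 1.} The class $\cF_0$ is uniformly bounded and $P$-Donsker. There is $M<\infty$ such that $\EE_Q\sqrt n\|P_n-Q\|\le M$ for all $n$ and all $Q\ll P$.

\noindent{\it Condition 2.} If $Q\ll P$ and $\|Q-P\|=0$, then $Q=P$.
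\smallskip

Condition 1 holds for bounded Vapnik--Chervonenkis classes \cite{VW}. It also holds for the unit ball of a separable reproducing kernel Hilbert space with a bounded measurable kernel, and then Condition 2 holds if the kernel is characteristic. Thus multivariate Kolmogorov tests and maximum mean discrepancy tests are included.

Let $W$ be the centered Gaussian process on $L^2(P)$ with covariance ${\rm Cov}_P$, so that $T_n\to\|W\|$ in law. We use the standard facts that the distribution function of $\|W\|$ is continuous, and is positive and strictly increasing on $(0,\infty)$. In particular, the critical values of any fixed level $\alpha\in(0,1)$ converge to some $c\in(0,\infty)$.

Let $\cF$ be the closed convex hull of $\cF_0$ in $L^2(P)$. The {\it dual seminorm} is
$$
|\psi|_*=\inf\{\lambda>0:\ \psi-P\psi\in\lambda\cF\}\in[0,\infty].
$$
It is lower semicontinuous on $L^2(P)$, and it is finite only for essentially bounded $\psi$. Every element of $\cF$ is a bounded a.e.\ limit of convex combinations from $\cF_0$. Hence, for fixed $\psi$ with $|\psi|_*<\infty$ and for $Q\ll P$,
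\begin{equation}\label{dual}
|(Q-P)\psi|\le|\psi|_*\|Q-P\|,\qquad |(P_n-Q)\psi|\le|\psi|_*\|P_n-Q\|\quad P^n\mbox{-a.s.}
\end{equation}

For distribution-free tests we replace $X_i$ by $F(X_i)$, where $F$ is the null distribution function. Then $P$ is uniform on $[0,1]$. Let $A_{n,0}=\alpha_n$ be the uniform empirical process, let $A_{n,p}(u)=\int_0^uA_{n,p-1}(s)\,ds$, and put
$$
D_{n,p}=\sup_u|A_{n,p}(u)|,\qquad \omega^2_{n,p}=\int_0^1A_{n,p}^2(u)\,du .
$$
For $p=0$ these are the Kolmogorov and Cram\'er--von Mises statistics $D_n$ and $\omega_n^2$. For $p=1$ they are the integrated statistics $\bar D_n$ and $\bar\omega_n^2$. The Watson statistics $U_n^2$ and $\bar U_n^2$ are $\int_0^1(A_{n,p}-\int_0^1A_{n,p})^2du$ with $p=0$ and $p=1$. For a quadratic statistic, $T_n$ is its {\it square root}.

In all these cases $\|\nu\|\le\sup_u|\nu[0,u]|$, and Conditions 1 and 2 hold. Integration by parts in $\int\psi\,d\alpha_n$ gives the dual seminorms. Below, $\TV$ is the total variation on $(0,1)$, and $|\psi|_*=\infty$ if $\psi$ has no version of the indicated form.
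$$
\begin{array}{lll}
D_n: & \TV(\psi); & \\[3pt]
D_{n,p},\ p\ge1: & \TV(\psi^{(p)})+|\psi^{(p)}(1)|, & \psi^{(j)}(1)=0\ \mbox{ for } 1\le j<p;\\[3pt]
\omega^2_{n,p},\ p\ge0: & \|\psi^{(p+1)}\|_2, & \psi^{(j)}(1)=0\ \mbox{ for } 1\le j\le p;\\[3pt]
U_n^2: & \|\psi'\|_2, & \psi(0)=\psi(1);\\[3pt]
\bar U_n^2: & \|\psi''\|_2, & \psi'(0)=\psi'(1)=0.
\end{array}
$$

\section{Hodges--Lehmann deficiency: general expressions}

Put $\eta(y)=e^y-1-y$, and note that $\eta(y)\ge\frac13\min(y^2,|y|)$. For $t>0$ define
\begin{equation}\label{J}
J(t)=\inf_\psi\big\{t|\psi|_*+P\eta(\ell-\psi)\big\}.
\end{equation}
The function $J(t)$ is nondecreasing, and $J(t)/t$ is nonincreasing.

\begin{theorem}\label{t1}
Under Conditions 1 and 2, for every alternative,
\begin{equation}\label{main}
\ln\beta_n=-nK+(1+o(1))\,nJ(c/\sqrt n).
\end{equation}
The second term is $o(n)$, and $\Delta_n/\sqrt n\to c|\ell|_*\in(0,\infty]$. For the distribution-free statistics of Section 2 we have, more precisely,
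\begin{equation}\label{rate}
\Delta_n=nJ(c_n/\sqrt n)\,\big(1+O(n^{-1/6})\big).
\end{equation}
\end{theorem}

No smoothness of $\ell$ and no second moment are required. For $D_n$ the limit of $\Delta_n/\sqrt n$ is $c\,\TV(\ell)$, and for $\omega_n^2$ it is $c\|\ell'\|_2$. For a kernel test it is $c$ times the Hilbert norm of $\ell$ modulo constants and null functions.

The proof uses the information projection of Csisz\'ar \cite{Cs} as a dominating point in the sense of Ney \cite{Ne}. A Gaussian counterpart is the estimate for shifted balls of Kuelbs, Li and Linde \cite{KLL}. In our case the acceptance region shrinks on the scale of the fluctuations, and the dominating point moves with $n$. We begin with two lemmas.

\begin{lemma}\label{l1}
The infimum in (\ref{J}) is attained at some $\psi_t$. The function $e^{\ell-\psi_t}$ is the density of a probability law $Q_t$, and
\begin{equation}\label{kkt}
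\|Q_t-P\|\le t,\qquad (Q_t-P)\psi_t=t|\psi_t|_*,\qquad Q_t\psi_t=J(t)-K .
\end{equation}
Moreover,
\begin{equation}\label{primal}
J(t)=\max\{K-K(Q,H):\ Q\ll P,\ \|Q-P\|\le t\}.
\end{equation}
As $t\to0$, we have $J(t)\to0$, $Q_t\to P$ in total variation, and $J(t)/t\to|\ell|_*>0$.
\end{lemma}

\begin{proof}
Along a minimizing sequence $|\psi|_*$ is bounded. So is $P\psi$, because $\eta(P\ell-P\psi)\le P\eta(\ell-\psi)$. Hence the sequence is bounded in $L^\infty(P)$. The functional is convex and lower semicontinuous on $L^2(P)$, so a minimizer exists.

The derivative of $P\eta(\ell-\psi)$ at $\psi_t$ in a bounded direction $\phi$ is $-(Q_t-P)\phi$. Constant directions show that $Q_t$ has mass one. The directions $\phi\in\cF_0$ give the first relation in (\ref{kkt}), and $\pm\psi_t$ give the second. Also
\begin{equation}\label{rev}
P\eta(\ell-\psi_t)=K(P,Q_t)=K+P\psi_t ,
\end{equation}
which gives the third. Thus $K(Q_t,H)=-Q_t\psi_t=K-J(t)$. If $Q\ll P$ and $\|Q-P\|\le t$, then by (\ref{dual})
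$$
K(Q,H)=K(Q,Q_t)-Q\psi_t\ge-P\psi_t-t|\psi_t|_*=K(Q_t,H).
$$
This proves (\ref{primal}).

Since $K(Q_t,H)\le K$, the densities $dQ_t/dH$ are uniformly integrable. By Condition 2, each of their weak limits in $L^1(H)$ as $t\to0$ corresponds to $P$. Lower semicontinuity gives $\liminf K(Q_t,H)\ge K$, that is, $J(t)\to0$. By (\ref{rev}), $K(P,Q_t)\le J(t)$, and Pinsker's inequality shows that $Q_t\to P$.

The choice $\psi=\ell$ gives $J(t)\le t|\ell|_*$. Conversely, suppose that $J(t)\le Lt$ for all $t$. Then $|\psi_t|_*\le L$ and $P\eta(\ell-\psi_t)\to0$. So $\psi_t\to\ell$ boundedly in $P$-measure, and $|\ell|_*\le L$. Finally, $|\ell|_*>0$ because $\ell$ is not constant.
\end{proof}

\begin{lemma}\label{l2}
There is an absolute constant $C_0$ such that, under the null hypothesis, $\PP(D_n\le\varepsilon)\ge\exp(-5\varepsilon^{-2})$ whenever $C_0n^{-1/6}\le\varepsilon\le1$.
\end{lemma}

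\begin{proof}
For a Brownian bridge $B$, Kolmogorov's series gives
$$
\PP(\sup|B|\le\varepsilon/2)\ge2\sqrt{2\pi}\,\varepsilon^{-1}\exp(-\pi^2/(2\varepsilon^2))\ge2\exp(-5\varepsilon^{-2}).
$$
By \cite{KMT} there is a coupling with $\PP(\sqrt n\sup|\alpha_n-B|>a_1\ln n+x)\le a_2e^{-a_3x}$ for all $x>0$, where the $a_i$ are absolute positive constants. Since $\varepsilon\sqrt n\ge\max(C_0n^{1/3},C_0^3\varepsilon^{-2})$, we get $\PP(\sup|\alpha_n-B|>\varepsilon/2)\le\exp(-5\varepsilon^{-2})$ if $C_0$ is large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
For every $s>0$ we have $dH/dQ_s=e^{\psi_s}$, so
\begin{equation}\label{tilt}
\beta_n=\EE_{Q_s}\big[\exp(nP_n\psi_s);\ T_n\le c_n\big].
\end{equation}
First take $s=t:=c_n/\sqrt n$. On the acceptance region, (\ref{dual}) and (\ref{kkt}) give $P_n\psi_t\le P\psi_t+t|\psi_t|_*=J(t)-K$. Hence $\Delta_n\le nJ(t)$.

Now let $0<\varepsilon<c_n/2$ and take $s=(c_n-\varepsilon)/\sqrt n$. The event $\Omega_n=\{\sqrt n\|P_n-Q_s\|\le\varepsilon\}$ is contained in the acceptance region. Since $|\psi_s|_*\le J(s)/s$, on this event
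$$
P_n\psi_s\ge Q_s\psi_s-\frac{\varepsilon}{\sqrt n}|\psi_s|_*\ge-K+\frac{c_n-2\varepsilon}{c_n-\varepsilon}\,J(s).
$$
Using (\ref{tilt}) and $J(s)\ge(s/t)J(t)$, we obtain for every $n$
\begin{equation}\label{sand}
(1-2\varepsilon/c_n)\,nJ(t)+\ln Q_s^n(\Omega_n)\le\Delta_n\le nJ(t).
\end{equation}

We claim that $\liminf Q_s^n(\Omega_n)>0$ for fixed $\varepsilon$. Let $\gamma=\gamma_n\to0$ be the total variation distance between $Q_s$ and $P$. Write $P=(1-\gamma)R+\gamma P'$ and $Q_s=(1-\gamma)R+\gamma Q'$. Couple a sample $(X_i)$ from $P$ with a sample $(Y_i)$ from $Q_s$ by selecting each index independently with probability $\gamma$. On the selected set $I$ the observations are drawn from $P'$ and $Q'$. Elsewhere $X_i=Y_i$ is drawn from $R$. Then
$$
\sum_{i=1}^n(\delta_{Y_i}-Q_s)-\sum_{i=1}^n(\delta_{X_i}-P)
=\sum_{i\in I}(\delta_{Y_i}-Q')-\sum_{i\in I}(\delta_{X_i}-P')+(|I|-n\gamma)(Q'-P').
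$$
By Condition 1 the right side has expected norm $O(\sqrt{n\gamma})=o(\sqrt n)$. Thus $\liminf Q_s^n(\Omega_n)\ge\PP(\|W\|<\varepsilon/2)>0$, as claimed.

By Lemma \ref{l1}, $nJ(t)$ is at least a positive multiple of $\sqrt n$. The monotonicity properties of $J$ give $J(t)\sim J(c/\sqrt n)$. Letting $n\to\infty$ and then $\varepsilon\to0$ in (\ref{sand}) proves (\ref{main}). The next two assertions follow from Lemma \ref{l1}.

For the distribution-free statistics, $Q_s^n(\Omega_n)\ge\PP(D_n\le\varepsilon)$. The choice $\varepsilon=C_0n^{-1/6}$ in (\ref{sand}), together with Lemma \ref{l2}, gives (\ref{rate}).
\end{proof}

Theorem \ref{t1} is easily restated in terms of sample sizes. Let $N(\beta)$ be the least $N$ such that $\beta_n\le\beta$ for all $n\ge N$, and let $n_0=K^{-1}\ln(1/\beta)$. The inequality $\beta_n\le\beta$ means that $n\ge n_0+\Delta_n/K$. Therefore
$$
N(\beta)-n_0\sim K^{-1}n_0J(c/\sqrt{n_0}),\qquad\beta\to0 .
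$$
When $V<\infty$, the Neyman--Pearson test needs $n_0+K^{-1}z_\alpha\sqrt{n_0V}+o(\sqrt{n_0})$ observations. The deficiency is the difference of these two sample sizes.

\section{Hodges--Lehmann deficiency: examples and discussion}

For the alternative (\ref{skew}) we have $\ell(u)=\ln\{2G(\theta F^{-1}(u))\}$. This function is nondecreasing, and $e^{\ell(u)}+e^{\ell(1-u)}=2$. We fix $\theta>0$ and assume the following.

\smallskip
\noindent{\it Condition 3.} The function $\ell$ is infinitely differentiable on $(0,1)$. For some $\kappa>0$ and every $j\ge1$, we have $u^j\ell^{(j)}(u)\to(-1)^{j-1}(j-1)!\,\kappa$ as $u\to0$.
\smallskip

In terms of $\partial=u\,d/du$, this says that $\partial\ell\to\kappa$ and $\partial^j\ell\to0$ for $j\ge2$. Consider the three densities of unbounded support used in \cite{DN}, with $G=F$. Put $x=F^{-1}(u)$ and $\varrho=f/F$. Then $\partial=\varrho(x)^{-1}d/dx$ and $\partial\ell=\theta\varrho(\theta x)/\varrho(x)$. As $x\to-\infty$,
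$$
\begin{array}{lll}
\varrho(x)=|x|(1+O(x^{-2})), & \kappa=\theta^2 & (\mbox{normal density}),\\[2pt]
\varrho(x)=1/(1+e^x), & \kappa=\theta & (\mbox{logistic density}),\\[2pt]
\varrho(x)=5|x|^{-1}(1+O(x^{-2})),\qquad & \kappa=1\qquad & (\mbox{Student-5 density}).
\end{array}
$$
The expansions in powers of $x^{-2}$ may be differentiated term by term, so Condition 3 holds in all three cases.

Under Condition 3 the function $\ell$ is unbounded, so $|\ell|_*=\infty$. To describe $\Delta_n$, define for integers $m\ge1$ and $r\in\{1,2\}$ with $mr>1$
\begin{equation}\label{C}
C_{m,r}=\inf_\Psi\Big\{\|\Psi^{(m)}\|_{L^r(0,\infty)}+\int_0^\infty\eta(\kappa\ln x-\Psi(x))\,dx\Big\}.
\end{equation}
For $r=1$ the norm means the total variation of $\Psi^{(m-1)}$. Let $C^0_{2,2}$ be the same infimum with $m=r=2$ under the restriction $\Psi'(0)=0$. These constants depend only on $\kappa$. Finally, let $\zeta$ be the root of
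\begin{equation}\label{zeta}
\int_0^1x^\kappa e^{\zeta(1-x)}dx=1 .
\end{equation}
The integral increases with $\zeta$. At $\zeta=\kappa$ its integrand is less than 1, and at $\zeta=2\kappa$ the integral exceeds 1 by Jensen's inequality. So $\kappa<\zeta<2\kappa$.

\begin{theorem}\label{t2}
For a skew alternative satisfying Condition 3, $\Delta_n$ is asymptotically equivalent to the expression in the last column of Table 1. All the constants are positive and finite, and $C_{2,1}=\sqrt{2\zeta(2\kappa-\zeta)}$.
\end{theorem}

\begin{table}[ht]
\renewcommand{\arraystretch}{1.35}
\centering
\caption{Second term of $\ln\beta_n$ under skew alternatives. The middle column is the local Bahadur efficiency for the normal density, taken from \cite{DN}.}
\vspace{6pt}
\begin{tabular}{|c|c|c|}\hline
Statistic & Bahadur efficiency & Asymptotics of $\Delta_n$\\ \hline
$D_n$ & 0.637 & $\frac12\kappa c\;n^{1/2}\ln n$\\ \hline
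$\omega_n^2$ & 0.907 & $C_{1,2}\,c^{2/3}\,n^{2/3}$\\ \hline
$U_n^2$ & 0.486 & $\frac13\kappa(3c^2)^{1/3}\,n^{2/3}\ln n$\\ \hline
$\bar D_n$ & 0.955 & $\sqrt{2\zeta(2\kappa-\zeta)c}\;n^{3/4}$\\ \hline
$\bar\omega_n^2$ & 0.912 & $C_{2,2}\,c^{2/5}\,n^{4/5}$\\ \hline
$\bar U_n^2$ & 0.900 & $C^0_{2,2}\,c^{2/5}\,n^{4/5}$\\ \hline
$D_{n,p},\ p\ge1$ & & $C_{p+1,1}\,c^{1/(p+1)}\,n^{1-1/(2p+2)}$\\ \hline
$\omega^2_{n,p},\ p\ge0$ & & $C_{p+1,2}\,c^{2/(2p+3)}\,n^{1-1/(2p+3)}$\\ \hline
\end{tabular}
\end{table}

\begin{proof}
By Theorem \ref{t1} it suffices to find the asymptotics of $J(t)$ as $t\to0$.

\smallskip
{\it Step 1. The two ends of the interval.} Put $\ell_\delta(x)=\ell(\delta x)-\ell(\delta)$. By Condition 3, as $\delta\to0$ we have $\ell(\delta)\sim\kappa\ln\delta$, and $\ell_\delta\to\kappa\ln x$ with all derivatives, locally uniformly on $(0,\infty)$. Also
\begin{equation}\label{left}
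|\ell_\delta(x)|\le C|\ln x|,\qquad|\ell_\delta^{(j)}(x)|\le C_jx^{-j}\quad(j\ge1),\qquad0<x\le1/(2\delta).
\end{equation}
At the right end put $\tilde\ell(v)=\ell(1-v)-\ln2=\ln(1-e^{\ell(v)}/2)$. With $\gamma=\min(\kappa/2,1/4)$ we have $|\tilde\ell^{(j)}(v)|\le C_jv^{\gamma-j}$ for $j\ge0$ and $v\le1/2$.

Fix a smooth function $\chi$ with values in $[0,1]$, equal to 0 on $[0,1]$ and to 1 on $[2,\infty)$. Except for $D_n$, our trial functions will be defined on $[1/2,1]$ by
$$
\psi(1-v)=\ln2+\chi(v/\delta)\,\tilde\ell(v).
$$
Such a function is constant near 1, so its derivatives vanish there. For $mr>1$ we have $(m-\gamma)r>1$, and hence
\begin{equation}\label{right}
\|\psi^{(m)}\|_{L^r(1/2,1)}=O(\delta^{\gamma+1/r-m}),\qquad\int_{1/2}^1\eta(\ell-\psi)\,du=O(\delta^{1+2\gamma}).
\end{equation}

{\it Step 2. The statistics $D_n$ and $U_n^2$.} Fix $\varepsilon>0$. Let $Q$ have density 0 on $(0,\delta)$, density $1+1/\varepsilon$ on $(1-\varepsilon\delta,1)$, and density 1 elsewhere. Then
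$$
K-K(Q,H)=(Q-P)\ell-K(Q,P)\ge(1+o(1))\,\kappa\delta\ln(1/\delta).
$$
The Kolmogorov norm of $Q-P$ is $\delta$. Its squared Watson norm is at most
$$
\int_0^1(Q[0,u]-u+\delta)^2du=(1+\varepsilon)\delta^3/3.
$$
By (\ref{primal}), on letting $\varepsilon\to0$, we get $J(t)\ge(1+o(1))\kappa\delta\ln(1/\delta)$, where $\delta=t$ for $D_n$ and $\delta=(3t^2)^{1/3}$ for $U_n^2$.

For the upper bounds keep these values of $\delta$, and put $L=\ln2-\ell(\delta)\sim\kappa\ln(1/\delta)$. Note that $\eta(y)\le|y|$ for $y\le0$, and that $\int_0^\delta(\ell(\delta)-\ell)\,du=O(\delta)$ by (\ref{left}). For $D_n$, the choice $\psi=\max(\ell,\ell(\delta))$ gives $J(t)\le L\delta+O(\delta)$.

For $U_n^2$, take $\psi=\ell(\delta)+L(1-u/\delta)^2$ on $[0,\delta]$ and $\psi=\ell$ on $[\delta,1/2]$. Then $\psi(0)=\psi(1)=\ln2$ and $\|\psi'\|_2^2=4L^2/(3\delta)+O(1/\delta)$. Consequently
$$
t|\psi|_*\sim\tfrac23L\delta,\qquad P\eta(\ell-\psi)\le\tfrac13L\delta+O(\delta).
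$$
In both cases $J(t)\sim\kappa\delta\ln(1/\delta)$, which gives the two logarithmic rows of the table.

\smallskip
{\it Step 3. The remaining statistics: lower bound.} Let $(m,r)$ be $(p+1,1)$ for $D_{n,p}$, $(p+1,2)$ for $\omega_{n,p}^2$, and $(2,2)$ for $\bar U_n^2$. In the last case we impose $\Psi'(0)=0$ throughout and replace $C_{2,2}$ by $C_{2,2}^0$. Put $\delta=t^{1/(m+1-1/r)}$. We must show that $J(t)/\delta\to C_{m,r}$.

If $\Psi(x)=\psi(\delta x)-\ell(\delta)$, then
\begin{equation}\label{scale}
\frac{t|\psi|_*+P\eta(\ell-\psi)}{\delta}\ge\|\Psi^{(m)}\|_{L^r(0,1/\delta)}+\int_0^{1/\delta}\eta(\ell_\delta-\Psi)\,dx ,
\end{equation}
with equality when $\psi$ is constant near 1. On a bounded interval $I$, Taylor's formula and the lower bound on $\eta$ give
\begin{equation}\label{interp}
\max_{j<m}\sup_I|\rho^{(j)}|\le C\big(\|\rho\|_{L^1(I)}+\|\rho^{(m)}\|_{L^r(I)}\big),\qquad\|\rho\|_{L^1(I)}\le C(E+\sqrt E).
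\end{equation}
Here $E=\int_I\eta(\rho)$, and $C$ depends only on $m$ and the length of $I$.

Take a sequence $t\to0$ along which $J(t)/\delta$ is bounded, and rescale the minimizers $\psi_t$. By (\ref{left}) and (\ref{scale}), the resulting functions are bounded in $L^1(0,R)$ for each $R$, and their $m$th derivatives are bounded in $L^r$. By (\ref{interp}) and $mr>1$, they are bounded and equicontinuous on $[0,R]$. When $m=r=2$, so are their first derivatives.

A subsequence therefore converges locally uniformly on $[0,\infty)$, and the restriction $\Psi'(0)=0$, if imposed, is preserved. Lower semicontinuity of the norm and Fatou's lemma give $\liminf J(t)/\delta\ge C_{m,r}$.

The same compactness argument shows that (\ref{C}) is attained. Its value is positive because $\kappa\ln x$ is not a polynomial. It is finite, as one sees from a smooth $\Psi$ that is constant near 0 and equals $\kappa\ln x$ for $x\ge1$.

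\smallskip
{\it Step 4. The remaining statistics: upper bound.} Take $\Psi$ with a finite value in (\ref{C}), and put $\rho=\kappa\ln x-\Psi$. Applying (\ref{interp}) on $[R,R+1]$ gives
\begin{equation}\label{decay}
\rho^{(j)}(x)\to0\quad\mbox{as }x\to\infty,\qquad0\le j<m .
\end{equation}
So multiplying $\rho$ by a smooth cutoff that falls from 1 to 0 on $[R,R+1]$ increases the value by at most $o(1)$ as $R\to\infty$. We may thus assume that $\Psi=\kappa\ln x$ for $x\ge R$.

Define $\psi$ on $[0,1/2]$ by
$$
\psi(\delta x)=\ell(\delta)+\Psi(x)+\chi(x/R)\,(\ell_\delta(x)-\kappa\ln x).
$$
It equals $\ell$ on $[2R\delta,1/2]$. By (\ref{left}) and dominated convergence, the contribution of $(0,1/(2\delta))$ to the right side of (\ref{scale}) tends to the value of $\Psi$ in (\ref{C}). By (\ref{right}), the rest contributes $O(\delta^\gamma)$. Hence $\limsup J(t)/\delta\le C_{m,r}$.

\smallskip
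{\it Step 5. The constant $C_{2,1}$.} Put $x_0=(\zeta/(\kappa-\zeta/2))^{1/2}$. Let $\Psi_0=\kappa\ln x_0-\zeta(1-x/x_0)$ on $[0,x_0]$, and $\Psi_0=\kappa\ln x$ beyond $x_0$. This function is concave because $\zeta>\kappa$. By (\ref{zeta}), its value in (\ref{C}) is
$$
\zeta/x_0+x_0(\kappa-\zeta/2)=\sqrt{2\zeta(2\kappa-\zeta)} .
$$

Let $q=\exp(\kappa\ln x-\Psi_0)$ and $S(x)=\int_0^x(q-1)$. On $(0,x_0)$ the concave function $\ln q$ changes sign once, from minus to plus, and $S(x_0)=0$ by (\ref{zeta}). So $S\le0$, and $S$ vanishes beyond $x_0$. Integrating the derivative of $x^{\kappa+1}e^{\zeta(1-x)}$ gives $\int_0^1x^{\kappa+1}e^{\zeta(1-x)}dx=\kappa/\zeta$. Therefore
$$
\int_0^\infty|S|\,dx=\int_0^{x_0}x(q-1)\,dx=x_0^2(\kappa/\zeta-1/2)=1 .
$$
Any $\Psi$ with a finite value has $\Psi'(\infty)=0$ by (\ref{decay}). Hence
$$
\int(q-1)\Psi=\int|S|\,\Psi'\le\|\Psi''\|_1,
$$
with equality for $\Psi_0$. By convexity,
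$$
\eta(\kappa\ln x-\Psi)\ge\eta(\kappa\ln x-\Psi_0)+(q-1)(\Psi_0-\Psi).
$$
Integrating this inequality and using the previous one, we see that $\Psi_0$ is a minimizer.
\end{proof}

For the normal, logistic and Student-5 densities, each of the three integrated statistics has a higher local Bahadur efficiency than its classical parent \cite{DN}. Table 1 shows the opposite ordering for the type II error. For every $\theta>0$ and all large $n$, each of $D_n$, $\omega_n^2$, $U_n^2$ is more powerful than each of $\bar D_n$, $\bar\omega_n^2$, $\bar U_n^2$. This holds {\it whatever fixed levels are assigned to the tests}. Every further integration increases the exponent of $n$.

The proof shows the reason. A skew alternative removes observations from the left tail. An integrated statistic does not notice a shortage on an end interval of length $\delta$, and $\delta$ grows with the number of integrations. These conclusions concern powers close to one, so they do not conflict with the Bahadur comparison.

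The tails are essential here. For the uniform density on $[-1,1]$ and normal $G$, the function $\ell$ is smooth, increasing and concave. Theorem \ref{t1} then gives the finite limits $c(\ell(1)-\ell(0))$ and $c\,\ell'(0)$ of $\Delta_n/\sqrt n$ for $D_n$ and $\bar D_n$, each with its own $c$.

\section{The third term for the Kolmogorov test}

In the last example the expansion can be continued. Let $-a=-2.338\dots$ be the largest zero of the Airy function.

\begin{theorem}\label{t3}
Let $P$ be uniform on $[0,1]$, and let $\ell\in C^1[0,1]$ with $\ell'>0$ on $[0,1]$. Then for the Kolmogorov test
$$
\ln\beta_n=-nK+c_n\sqrt n\,(\ell(1)-\ell(0))-2^{-1/3}a\,n^{1/3}\int_0^1\ell'(u)^{2/3}du+o(n^{1/3}).
$$
\end{theorem}

The Airy function appears because the empirical process is pressed against the boundary of the acceptance band, as in the model of Ferrari and Spohn \cite{FS}. We use the block method of Mogulskii \cite{Mo}.

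\begin{proof}
Let $N$ be a Poisson process of unit rate. Put $b=c_n\sqrt n$ and $Y(s)=b+N(s)-s$. Given $N(n)=n$, the process $Y(nu)$ is distributed as $b+\sqrt n\alpha_n(u)$. Since $\nu_n\ell=-\int\ell'\alpha_n\,du$, formula (\ref{basic}) gives
$$
\Delta_n=b(\ell(1)-\ell(0))+\ln E_n+O(\ln n),
$$
$$
E_n=\EE\Big[\exp\Big(-\frac1n\int_0^n\ell'(s/n)Y(s)\,ds\Big);\ 0\le Y\le2b\mbox{ on }[0,n],\ N(n)=n\Big].
$$
Put $Z(\tau)=n^{-1/3}Y(n^{2/3}\tau)$. The exponent becomes $-\int_0^{n^{1/3}}\ell'(\tau n^{-1/3})Z(\tau)\,d\tau$, and the increments of $Z$ converge to those of a Brownian motion $w$.

For $\lambda>0$, the operator $-\frac12d^2/dy^2+\lambda y$ on $(0,\infty)$ with the Dirichlet condition has discrete spectrum. Its lowest eigenvalue is $2^{-1/3}a\lambda^{2/3}$, with positive eigenfunction ${\rm Ai}((2\lambda)^{1/3}y-a)$. Consider
$$
\begin{array}{l}
\overline p_T(\lambda)=\sup\limits_{y\ge0}\ \EE_y\big[e^{-\lambda\int_0^Tw};\ w\ge0\mbox{ on }[0,T]\big],\\[8pt]
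\underline p_T(\lambda)=\inf\limits_{1\le y\le2}\EE_y\big[e^{-\lambda\int_0^Tw};\ w\ge0\mbox{ on }[0,T],\ 1<w(T)<2\big].
\end{array}
$$
At time 1 the Feynman--Kac semigroup maps $L^2$ into $L^\infty$, and it maps the constant 1 into $L^2$. So the spectral expansion gives
\begin{equation}\label{airy}
\lim_{T\to\infty}T^{-1}\ln\overline p_T(\lambda)=\lim_{T\to\infty}T^{-1}\ln\underline p_T(\lambda)=-2^{-1/3}a\lambda^{2/3}.
\end{equation}

For fixed $T$ and $\lambda$, the same expectations for $Z$ converge to those for $w$, uniformly in $y$. This follows from the invariance principle along sequences $y_n\to y\in[0,\infty]$, the limit being zero for $y=0$ and $y=\infty$. For $y\in[1,2]$, the extra restriction $Z\le2bn^{-1/3}$ does not change the limit, because $bn^{-1/3}\to\infty$.

Let $\lambda_-\le\ell'\le\lambda_+$ be positive step functions. For the upper bound, keep only the restriction $Z\ge0$ and cut the time $\tau$ into blocks of length $T$. The number of blocks that are incomplete or contain a jump of $\lambda_-$ is bounded, and on them we estimate the expectation by 1. The Markov property gives
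\begin{equation}\label{up}
\limsup n^{-1/3}\ln E_n\le T^{-1}\int_0^1\ln\overline p_T(\lambda_-(u))\,du .
\end{equation}

For the lower bound, reserve an initial and a final interval of the time $s$. Choose their lengths between $n^{3/4}$ and $2n^{3/4}$, so that the rest consists of whole blocks. On the initial interval we lead $Y$ from $b$ into $(n^{1/3},2n^{1/3})$. On the final interval we lead it from any attainable point of this range back to $b$.

On each of these two intervals we prescribe the number $k$ of jumps, which differs from the length by $O(\sqrt n)$. By Stirling's formula this has probability at least $\exp(-O(n^{1/4}))$. Given $k$, the largest deviation of $Y$ from its chord is distributed as $\sqrt kD_k$. By Lemma \ref{l2} it is at most $n^{1/3}/2$ with probability at least $\exp(-O(n^{1/12}))$. On that event $0\le Y\le2b$, and the exponential weight of the interval is at least $\exp(-O(n^{1/4}))$. Thus the two intervals cost only $o(n^{1/3})$ in $\ln E_n$.

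At the ends of the blocks we require $1<Z<2$. On the boundedly many blocks containing a jump of $\lambda_+$ we use $\max\lambda_+$. The Markov property gives
\begin{equation}\label{low}
\liminf n^{-1/3}\ln E_n\ge T^{-1}\int_0^1\ln\underline p_T(\lambda_+(u))\,du .
\end{equation}
It remains to let $T\to\infty$ in (\ref{up}) and (\ref{low}), to apply (\ref{airy}), and to let $\lambda_\pm\to\ell'$ uniformly.
\end{proof}

Under these assumptions $J(t)=t(\ell(1)-\ell(0))+O(t^{3/2})$. For the upper bound take $\psi=\ell$ in (\ref{J}). For the lower bound use in (\ref{primal}) the density equal to $1-\sqrt t$ on $(0,\sqrt t)$, to $1+\sqrt t$ on $(1-\sqrt t,1)$, and to 1 elsewhere. So Theorem \ref{t3} shows that the exponent $1/6$ in (\ref{rate}) cannot be improved.

\section{Conditions of optimality}

We now consider arbitrary, possibly randomized, tests $\pi_n$ of asymptotic level $\alpha\in(0,1)$, meaning that $\limsup\EE_P\pi_n\le\alpha$. For an alternative with $\ell\in L^2(P)$, put
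$$
d(\ell)=\limsup_{n\to\infty}\Delta_n/\sqrt n .
$$

\begin{theorem}\label{t4}
(a) Let $\ell_1,\ell_2,\ldots\in L^2(P)$ be alternatives, and let $d_j\in(-\infty,\infty]$. Tests of asymptotic level $\alpha$ with $d(\ell_j)\le d_j$ for all $j$ exist if and only if
$$
\PP(W\ell_j\le d_j\ \mbox{ for all }j)\ge1-\alpha .
$$

(b) Let Conditions 1 and 2 hold, and let $\PP(\|W\|>c)=\alpha$. Suppose that tests $\pi_n$ of asymptotic level $\alpha$ satisfy $d(\ell)\le c$ for all alternatives with $|\ell|_*\le1$. Then
\begin{equation}\label{equiv}
\EE_P\big|\pi_n-{\bf 1}\{T_n>c\}\big|\to0 ,
\end{equation}
and $d(\ell)\ge c|\ell|_*$ for every alternative with $\ell\in L^2(P)$.
\end{theorem}

\begin{proof}
By (\ref{basic}), for every real $s$,
\begin{equation}\label{markov}
\EE_P[1-\pi_n;\ \nu_n\ell>s]\le\exp(\Delta_n-s\sqrt n).
\end{equation}
In particular, the left side tends to zero if $s>d(\ell)$.

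(a) Indices with $d_j=\infty$ may be discarded. If the tests exist, then (\ref{markov}) and the central limit theorem give, for all $k$ and $\varepsilon>0$,
$$
1-\alpha\le\liminf\EE_P(1-\pi_n)\le\PP(W\ell_j\le d_j+\varepsilon,\ j\le k).
$$
Let $\varepsilon\to0$ and then $k\to\infty$. Conversely, accept when $\nu_n\ell_j\le d_j$ for all $j\le k_n$. If $k_n\to\infty$ slowly enough, the asymptotic level is at most $\alpha$. By (\ref{basic}), $d(\ell_j)\le d_j$ for every $j$.

(b) Enumerate the elements $\phi_j$ of $\cF_0$ that are nonzero in $L^2(P)$. The functions $\phi_j-\ln Pe^{\phi_j}$ define alternatives with dual seminorm at most 1. By (\ref{markov}), for all $k$ and $\varepsilon>0$,
$$
\limsup\EE_P[1-\pi_n;\ T_n>c]\le\PP\big(\|W\|\ge c,\ \max_{j\le k}W\phi_j\le c+\varepsilon\big).
$$
As $k\to\infty$ and then $\varepsilon\to0$, the right side tends to $\PP(\|W\|=c)=0$. Since $P^n(T_n>c)\to\alpha$ and $\limsup\EE_P\pi_n\le\alpha$, we also get $\EE_P[\pi_n;\,T_n\le c]\to0$. This proves (\ref{equiv}).

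Now let $0<s<c|\ell|_*$. By the Hahn--Banach theorem there is a centered $g\in L^2(P)$ such that $\sup_{\cF}P(\phi g)<c$ and $P(\ell g)>s$. By symmetry, the event $\{\|W\|<\varepsilon,\ W\ell\ge0\}$ has positive probability for every $\varepsilon>0$. The Cameron--Martin shift by $g$ then shows that $\PP(\|W\|<c,\ W\ell>s)>0$. Together with (\ref{equiv}), this keeps the left side of (\ref{markov}) away from zero. Hence $d(\ell)\ge s$.
\end{proof}

By Theorem \ref{t1}, the test based on $T_n$ has $d(\ell)=c|\ell|_*$. So it minimizes $\sup\{d(\ell):|\ell|_*\le1\}$ among all tests of asymptotic level $\alpha$, and every other minimizer is equivalent to it in the sense of (\ref{equiv}). Moreover, no test can lower $d$ at one alternative without raising it at another. In particular, the Kolmogorov test is the asymptotically unique second-order minimax test against $\TV(\ell)\le1$. The Cram\'er--von Mises test has the same property against $\|\ell'\|_2\le1$.

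The two cases of local Bahadur optimality found in \cite{DN} reappear here. Let $\sigma^2=\sup_{\cF}P\phi^2$. The logarithmic tail asymptotics of $\|W\|$ give $c\sim\sigma z_\alpha$ as $\alpha\to0$. So the ratio of the second terms of $T_n$ and of the Neyman--Pearson test tends to $\sigma|\ell|_*/\sqrt V\ge1$. Equality holds exactly when $\ell-P\ell$ is a multiple of an element of $\cF$ of maximal variance. Up to a factor, that element is $2u-1$ for $\bar D_n$ and $\cos\pi u$ for $\bar U_n^2$. These are the scores at $\theta=0$ of the skew families with uniform and arcsine $f$.

Finally, the loss shown in Table 1 can be removed without giving up the Bahadur efficiency, by combining attained levels as in \cite{BJ}. Let
$$
R_n=\sup_{0<u<1}|\alpha_n(u)|\,(u(1-u))^{-1/4},
$$
and reject when either $\bar D_n$ or $R_n$ is significant at level $\alpha/2$. The attained level of this distribution-free test is at most twice that of $\bar D_n$, so its Bahadur slope is not smaller. The critical values $r_n$ of $R_n$ are bounded by the Chibisov--O'Reilly theorem \cite{SW}. By (\ref{basic}) and integration by parts, under Condition 3,
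$$
\Delta_n\le r_n\sqrt n\int_0^1(u(1-u))^{1/4}\ell'(u)\,du=O(\sqrt n).
$$
For $\alpha<1/2$ this is the order of the second term of the Neyman--Pearson test, and no test can have a smaller one.

\end{document}
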